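# Cost of the Generalised Hybrid Monte Carlo Algorithm with Correlated Metropolis Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kennedy and Pendleton computed the cost of the Generalised Hybrid Monte Carlo (GHMC) algorithm for free field theory by treating successive Metropolis tests as independent. We remove this approximation. For volume $V$, correlation length $\xi$, effective trajectory length $\ell\in[1,\xi]$ and an integrator of order $q$, the cost is at least a constant times $V^{1+1/(2q)}\,\xi\,(\xi/\ell)^{1/q}$. This holds for every mixing angle and every distribution of trajectory lengths, and it is attained. For Second Order Langevin Monte Carlo (L2MC) we find the asymptotic constant of the minimum cost in every dimension, and the approximation turns out to be exact. For standard HMC it is not: we find the true limiting autocorrelation function, and the autocorrelation time is always larger than predicted. Finally, the L2MC lower bound survives interactions. In lattice $\phi^4$ theory at any coupling, including the critical point, the cost is at least a constant times $V^{5/4}\chi^{3/4}$, where $\chi$ is the susceptibility.

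## 1 Introduction

Hybrid Monte Carlo (HMC) [1] integrates long trajectories and then discards the momenta, whereas the L2MC algorithm of Horowitz [2] takes single steps and refreshes the momenta slowly. Both are limits of GHMC, and choosing between them requires knowing how the cost of GHMC depends on its parameters. For free field theory and leapfrog integration, Kennedy and Pendleton [3] found costs of order $V^{5/4}\xi$ for HMC and $V^{5/4}\xi^{3/2}$ for L2MC. They traced the difference to the reversal of the momenta after a rejection. Their calculation replaces each acceptance probability by its phase space average [3, Assumption 6.3.1], and they left open whether this is a systematic approximation.

In this paper we analyse the actual Markov chain, and obtain four results.

1. We prove matching upper and lower bounds on the cost, uniformly in $V$ and $\xi$, for the whole range of trajectory lengths and for integrators of any order. The lower bound holds for arbitrary trajectory length distributions and mixing angles (Theorem 1).
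2. We determine the minimum cost of L2MC up to a factor $1+o(1)$, in every dimension and for every order (Theorem 2).
3. For HMC the assumption of [3] fails even in infinite volume. We give the correct limit. At low acceptance rate $P_{\rm acc}$ the autocorrelation time is at least $P_{\rm acc}^{-2+o(1)}$, instead of the predicted order $P_{\rm acc}^{-1}$ (Theorem 3).
4. We extend the L2MC lower bound to $\phi^4$ theory, without assuming convexity, weak coupling or decay of correlations (Theorem 4).

In the sampling literature $V$ is the dimension, $\kappa\asymp\xi^2$ is the condition number, and cost is counted in integration steps. Beskos *et al.* [4] found the limit of a single HMC update for product measures. Apers, Gribling and Szilágyi [5] proved that HMC with long random trajectories samples Gaussians in $\kappa^{1/2}V^{1/4}$ steps up to logarithms; see [6] for non-Gaussian targets. Lower bounds are known for HMC with fixed trajectory length [7] and for continuous time dynamics [8].

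For L2MC on Gaussian targets, the best published lower bound that we know of is Bou-Rabee's $\kappa^{1/2}V^{1/6}$ steps [9, Proposition 2.4]. That paper also reports numerical growth close to $\kappa^{3/4}$ for logistic regression. Our bound is $\kappa^{3/4}V^{1/4}$. Neal's modified accept/reject test [10] needs only $\kappa^{1/2}V^{1/4}$ steps on Gaussians, up to logarithms [11], so it is provably better than the standard test by a power of $\kappa$.

Several of our tools have precedents. Asymptotic variances of products of two reversible kernels are studied in [12, 13], and variational formulae for general chains in [14]. Comparison with the chain that omits the Metropolis test is used in [5, 15], and weak Poincaré inequalities for Markov chains are developed in [16]. Our lower bounds rest on Lemmas 2 and 3, which reduce the cost of momentum reversals to the distribution of the energy change over a *single* trajectory.

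Section 2 defines the algorithm and Section 3 collects what we need about free fields. Section 4 derives bounds on autocorrelation functions, which Section 5 turns into costs. Section 6 treats $\phi^4$ theory, and Section 7 concludes. Two technical estimates are proved in the Appendices.

## 2 Generalised Hybrid Monte Carlo Algorithm

### 2.1 The Markov Step

Let $\phi$ be a real field on $\mathbb Z_L^d$ with action $S$, and let $V=L^d$. Put $H=\frac12\sum_x\pi_x^2+S(\phi)$, and let $\mu$ be the probability measure proportional to $e^{-H}$. The symbols $\langle\cdot\rangle$, $(\cdot,\cdot)$ and $\|\cdot\|_k$ denote the mean, inner product and $L^k$ norm for $\mu$.

Let $U$ be one integration step of size $\delta$ and let $F$ be the momentum flip, so that $FU^n$ is a volume preserving involution. The energy change over $n$ steps is $\Delta_n=H\circ U^n-H$. A GHMC update has two parts.

1. Draw $n\ge1$ from a fixed distribution with finite mean $\bar n$. Replace $z=(\phi,\pi)$ by $FU^nz$ with probability $\min(1,e^{-\Delta_n})$.
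2. Replace $\pi$ by $-c\pi+\sqrt{1-c^2}\,\eta$. Here $\eta$ is standard Gaussian noise and $c\in(-1,1)$ is the cosine of the mixing angle.

We write $\mathbb E$ for averages over trajectory lengths, and set $\tau=n\delta$ and $\bar\tau=\bar n\delta$. The two parts define self-adjoint contractions $Q=\mathbb E\,Q_n$ and $G$ on $L^2(\mu)$, and the Markov operator is $P=QG$. The operator $G$ multiplies Hermite polynomials of degree $k$ in $\pi$, with coefficients depending on $\phi$, by $(-c)^k$.

HMC is the case $c=0$, and L2MC is the case $n\equiv1$. We call $n$ *geometric* if $\Pr(n=k)=\bar n^{-1}(1-\bar n^{-1})^{k-1}$. This is the discrete version of the exponential distribution used in [3], and it includes L2MC as $\bar n=1$.

### 2.2 Cost

For an operator $\Omega(\phi)$ let $f=(\Omega-\langle\Omega\rangle)/\|\Omega-\langle\Omega\rangle\|_2$. Its autocorrelation function is $C_\Omega(j)=(f,P^jf)$. Define

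$$
T_\Omega(r)=1+2\sum_{j\ge1}r^jC_\Omega(j),\qquad T_\Omega=\liminf_{r\uparrow1}T_\Omega(r),\qquad \mathfrak C_\Omega=V\bar n\,T_\Omega .
$$

Whenever $A_\Omega=\sum_{j\ge1}C_\Omega(j)$ converges we have $T_\Omega=1+2A_\Omega$. Thus $\mathfrak C_\Omega$ is the cost per independent measurement used in [3]. The magnetisation is $M=\sum_x\phi_x$.

Constants called $K$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, on the integrator, on fixed exponents, and on the constants in stated hypotheses. We always take $L$ larger than such a constant.

## 3 Free Field Theory

### 3.1 Modes and Spectral Averages

The free action is $S=\frac12\sum_x\phi_x(-\partial^2+m^2)\phi_x$. We assume that $\xi=1/m$ satisfies $1\le\xi\le L$. In real Fourier modes,

$$
H=\tfrac12\sum_{p\in\mathbb Z_L^d}(s_p^2+\pi_p^2),\qquad s_p=\omega_p\phi_p,\qquad \omega_p^2=m^2+4\sum_{i=1}^d\sin^2\frac{\pi p_i}L ,
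$$

and $M$ is proportional to $s_0$.

As $\xi\to\infty$ the empirical distribution of the $\omega_p$ converges to the law of $\omega=(4\sum_i\sin^2\pi t_i)^{1/2}$, with $t$ uniform on $[0,1]^d$. This law has a density. We denote averages over it by $\sigma(\cdot)$ and put $\sigma_k=\sigma(\omega^{2k})$. For instance $\sigma_3=4d^2(2d+3)$.

### 3.2 Leapfrog Evolution

As in [3, Section 4.3], one step of the integrator acts on $(s_p,\pi_p)$ by

$$
\begin{pmatrix}\cos\theta&\rho^{-1}\sin\theta\\-\rho\sin\theta&\cos\theta\end{pmatrix},\qquad
\theta(h)=h+O(h^2),\qquad \rho(h)=1+\rho_*h^q+O(h^{q+1}),
$$

evaluated at $h=\omega_p\delta$. Here $\theta$ and $\rho$ are analytic near $0$, $\cos\theta$ is a polynomial in $h^2$, and $\rho_*\ne0$. We call $q\ge2$ the order. Leapfrog has $q=2$ and $\rho_*=-\frac18$, and the higher order schemes tabulated in [3] have $q=4,6,\dots$

Fix $h_0>0$ such that $\theta$ and $\rho$ are analytic on $[0,h_0]$, with $\theta'>0$, $\theta<\pi$, $\rho>0$, and $\rho\ne1$ except at $0$. For leapfrog, any $h_0$ below the stability limit $2$ will do. For free fields we always assume $\delta\le\delta_0=h_0/\sqrt{4d+1}$. The values $\theta_p,\rho_p$ for mode $p$ then satisfy

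$$
\theta_p\asymp\sin\theta_p\asymp\omega_p\delta,\qquad \rho_p\asymp1,\qquad|\rho_p-\rho_p^{-1}|\asymp(\omega_p\delta)^q .
$$

Put $y_p=\rho_ps_p$. The map $U$ rotates $(y_p,\pi_p)$ through the angle $\theta_p$. Hence the *uncorrected chain*, in which every trajectory is accepted, preserves the standard Gaussian measure $\tilde\mu$ in the variables $(y,\pi)$. With

$$
X=\sum_pw_p(y_p^2-1),\qquad w_p=\tfrac12(\rho_p^{-2}-1)=-\rho_*(\omega_p\delta)^q\bigl(1+O(\delta)\bigr),
$$

we have the exact relations

$$
d\mu=\mathcal Z^{-1}e^{-X}d\tilde\mu,\qquad \Delta_n=X\circ U^n-X. \tag{1}
$$

### 3.3 Distribution of the Energy Change

Under $\tilde\mu$, both $X$ and $\Delta_n$ are centred quadratic forms in $2V$ standard Gaussians. Their matrices have norms $\lesssim\delta^q$ and $\lesssim\delta^q\min(1,\tau)$ respectively. If such a form $\Xi$ has matrix norm at most $V^{-1/2}$, diagonalising it gives

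$$
\int e^{t\Xi}\,d\tilde\mu\le e^{4t^2}\qquad(|t|\le\tfrac14\sqrt V). \tag{2}
$$

Consequently, if $\sqrt V\delta^q\lesssim1$ then $1\le\mathcal Z\lesssim1$ and $d\mu/d\tilde\mu$ is bounded in $L^4(\tilde\mu)$. If $\sqrt V\delta^q\to0$ then $d\mu/d\tilde\mu\to1$ in $L^2(\tilde\mu)$.

We also need to know that $\Delta_n$ is rarely small.

**Lemma 1.** *If $\tau\le L^{d+1}$, then under $\mu$ the variable $\Delta_n$ has a density bounded by $K/(\sqrt V\delta^q\min(1,\tau))$.*

*Proof.* The modes contribute independently to $\Delta_n$. For one mode $(U^n)^TU^n$ has eigenvalues $\lambda\ge1$ and $1/\lambda$. Taking the trace gives

$$
(\lambda-1)^2\ge\lambda+\lambda^{-1}-2=b_p^2,\qquad b_p=|\rho_p-\rho_p^{-1}|\,|\sin n\theta_p| .
$$

The characteristic function of this mode's contribution therefore has modulus at most $(1+t^2b_p^2)^{-1/4}$. By Appendix A, at least $V/K$ modes have $b_p\ge\beta$, where $\beta\asymp\delta^q\min(1,\tau)$. Fourier inversion bounds the density by $\int(1+t^2\beta^2)^{-V/(4K)}dt\lesssim1/(\beta\sqrt V)$. ∎

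## 4 Autocorrelation Functions

### 4.1 A Variational Principle

The two lemmas that follow hold for any action. Introduce the bounded nonnegative operators and the quadratic form

$$
\hat G=\frac{1-G}{1+G},\qquad \hat Q_r=\frac{1-rQ}{1+rQ},\qquad
\mathcal D_\epsilon(u)=\Bigl(u,\frac{(2+\epsilon)(1-Q)}{1+\epsilon+Q}\,u\Bigr),
$$

where $0<r<1$ and $\epsilon>0$. As $\epsilon\downarrow0$, $\mathcal D_\epsilon(u)$ increases to a limit $\mathcal D_0(u)\le\infty$.

**Lemma 2.** *Let $f$ be a function of $\phi$ with mean zero and unit variance. Then*

$$
T_f(r)=\bigl(f,(\hat Q_r+\hat G)^{-1}f\bigr). \tag{3}
$$

*Moreover:*

*(a) $T_f\bigl(1/(1+\epsilon)\bigr)\ge2/\bigl(\epsilon+\mathcal D_\epsilon(f)\bigr)$;*

*(b) $T_f\ge(f,u)^2\big/\bigl(\tfrac12\mathcal D_0(u)+(u,\hat Gu)\bigr)$ for every $u\in L^2(\mu)$ with $(f,u)\neq0$;*

*(c) $1+T_f\ge1/\bigl(2\mathcal D_\epsilon(f)\bigr)$ whenever $0<\epsilon\le\min(1,1-c)$.*

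*Proof.* We have $(1+\hat Q_r)\,rQ=1-\hat Q_r$ and $G(1+\hat G)=1-\hat G$. Hence

$$
(1+\hat Q_r)(1-rQG)(1+\hat G)=2(\hat Q_r+\hat G),
$$

that is,

$$
2(1-rP)^{-1}=(1+\hat G)(\hat Q_r+\hat G)^{-1}(1+\hat Q_r).
$$

Since $\hat Gf=0$, we may write $(1+\hat Q_r)f=f+(\hat Q_r+\hat G)f$. Substituting into $T_f(r)=2(f,(1-rP)^{-1}f)-1$ proves (3).

The Cauchy–Schwarz inequality now gives $T_f(r)\ge(f,u)^2/(u,(\hat Q_r+\hat G)u)$. For $r=1/(1+\epsilon)$,

$$
(u,\hat Q_ru)=\frac{\epsilon}{2+\epsilon}\|u\|_2^2+\frac{2+2\epsilon}{(2+\epsilon)^2}\mathcal D_\epsilon(u)\le\tfrac12\epsilon\|u\|_2^2+\tfrac12\mathcal D_\epsilon(u).
$$

Taking $u=f$ proves (a), and letting $\epsilon\to0$ proves (b).

For (c), write $\mathcal D=\mathcal D_\epsilon(f)$ and split $f=u+v$, where

$$
u=\frac{(2+\epsilon)(1+Q)}{2(1+\epsilon+Q)}f,\qquad v=\frac{\epsilon(1-Q)}{2(1+\epsilon+Q)}f .
$$

The operator defining $v$ lies between $0$ and $1$, so $\|v\|_2^2\le(f,v)\le\epsilon\mathcal D/4$. The hypothesis on $\epsilon$ gives $\|\hat G\|\le2/\epsilon$, so $(u,\hat Gu)=(v,\hat Gv)\le\mathcal D/2$. The spectral theorem gives $\frac12\mathcal D_0(u)\le\frac14(2+\epsilon)\mathcal D\le\frac34\mathcal D$. Finally $(f,u)^2\ge1-\epsilon\mathcal D/2$. By (b), $T_f\ge4/(5\mathcal D)-2\epsilon/5$. ∎

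### 4.2 Effect of Rejections

**Lemma 3.** *Let $\epsilon_n=\epsilon n/\bar n$. For every $u\in L^2(\mu)$,*

$$
\mathcal D_\epsilon(u)\le\mathbb E\Bigl\langle\mathbf 1_{\Delta_n\ge0}\,\frac{(2+\epsilon_n)(u\circ FU^n-u)^2}{(1+\epsilon_n)e^{\Delta_n}-1}\Bigr\rangle
\le3\,\mathbb E\Bigl\langle\frac{(u\circ FU^n-u)^2}{|\Delta_n|+\min(1,\epsilon_n)}\Bigr\rangle. \tag{4}
$$

*Proof.* The formula

$$
\mathcal D_\epsilon(u)=\sup_g\bigl\{2(2+\epsilon)(u,g)-(g,(1+\epsilon+Q)g)-(2+\epsilon)\|u\|_2^2\bigr\}
$$

shows that $\mathcal D_\epsilon(u)$ is a supremum of affine functions of the pair $(\epsilon,Q)$. Since $(\epsilon,Q)=\mathbb E(\epsilon_n,Q_n)$, it suffices to treat a fixed $n$.

The operator $Q_n$ acts separately on each pair $\{z,z'\}$ with $z'=FU^nz$. Label the pair so that $\Delta=\Delta_n(z)\ge0$; its weights are then $\mu(dz)$ and $e^{-\Delta}\mu(dz)$. This two-state chain has eigenvalues $1$ and $-e^{-\Delta}$. The component of $u$ in the second eigenspace has squared norm $(u(z')-u(z))^2\mu(dz)/(1+e^{\Delta})$. Multiplying by $(2+\epsilon_n)(1+e^{-\Delta})/(1+\epsilon_n-e^{-\Delta})$ and integrating gives the first bound, in which pairs with $\Delta=0$ are counted twice. The second bound follows from $e^\Delta\ge1+\Delta$. ∎

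If $\Delta$ has a density bounded by $1/\beta$, direct integration gives

$$
\bigl\|(|\Delta|+\epsilon)^{-1}\bigr\|_{1/b}\lesssim\beta^{-b}\epsilon^{b-1}\qquad(0\le b<1). \tag{5}
$$

Now return to free fields, and let $f$ be a function of $s_0$ with $|f'|\lesssim1+|s_0|$. Then $\|f\circ U^n-f\|_k\lesssim\min(1,m\tau)$ for each fixed $k$. Hölder's inequality, Lemma 1 and (5) show that, for $\tau\le L^{d+1}$ and fixed $b\in[0,1)$,

$$
\Bigl\langle\frac{(f\circ U^n-f)^2}{|\Delta_n|+\epsilon_n}\Bigr\rangle
\lesssim\min(1,m\tau)^2\,\bigl(\sqrt V\delta^q\min(1,\tau)\bigr)^{-b}\,\epsilon_n^{\,b-1}. \tag{6}
$$

Slow refreshment gives a second obstruction. The function $u=\rho_0^2(s_0^2-1)+\pi_0^2-1$ satisfies $Qu=u$, and $(u,\hat Gu)=2(1-c^2)/(1+c^2)$. Lemma 2(b) with $f=(s_0^2-1)/\sqrt2$ therefore gives

$$
T_{M^2}\gtrsim\frac1{1-|c|}\ge1 . \tag{7}
$$

### 4.3 Geometrically Distributed Trajectory Lengths

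We now bound autocorrelations from above. Put $\varphi=m\bar\tau$, and call the algorithm *tuned* if $n$ is geometric and

$$
c\ge0,\qquad1-c\asymp\varphi,\qquad\sqrt V\delta^q\asymp m(1+\bar\tau). \tag{8}
$$

These conditions imply $\varphi\lesssim1$ and $\sqrt V\delta^q\lesssim1$.

**Lemma 4.** *For the tuned algorithm, every $g\in L^4(\mu)$ satisfies*

$$
\|P^jg-\langle g\rangle\|_2\lesssim(1+\varphi j)^{-2}\|g\|_4 .
$$

*Proof.* We first treat one mode of the uncorrected chain, then the whole uncorrected chain, and finally restore the Metropolis test.

*One mode.* Given the lengths of $J$ trajectories, the uncorrected chain multiplies $(y_p,\pi_p)$ by a matrix $W_p$ of norm at most $1$ and adds Gaussian noise. To estimate $W_p$, identify $(y_p,\pi_p)$ with $y_p+i\pi_p$ and follow a unit vector $z_0$ without the noise:

$$
z_j'=e^{-in_j\theta_p}z_j,\qquad\pi_j'=\operatorname{Im}z_j',\qquad z_{j+1}=z_j'-i(1-c)\pi_j' .
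$$

Since $|z_j|^2-|z_{j+1}|^2=(1-c^2)\pi_j'^2$, we have $\sum_j\pi_j'^2\le1/(1-c)$. Put

$$
\Sigma=\sum_{j<J}\mathbb E|z_j|^2,\qquad w=\sum_{j<J}\mathbb Ez_j^2,\qquad\zeta=\mathbb Ee^{-2in\theta_p}.
$$

Summing the bound $|z_{j+1}^2-z_j'^2|\le2(1-c)|\pi_j'||z_j|$ and using Cauchy–Schwarz gives

$$
|(1-\zeta)w|\le2+2\sqrt{(1-c)\Sigma}.
$$

For geometric $n$ we have $|\zeta/(1-\zeta)|=1/(2\bar n\sin\theta_p)\lesssim1/\varphi$. The identity $|z_j|^2=2\pi_j'^2+\operatorname{Re}z_j'^2$ then yields

$$
\Sigma\le\frac2{1-c}+|\zeta w|\lesssim\frac{1+\sqrt{\varphi\Sigma}}{\varphi},
$$

so $\Sigma\lesssim1/\varphi$. As $|z_j|$ is nonincreasing, $\mathbb E|z_J|^2\lesssim1/(\varphi J)$. We can therefore fix $J\asymp1/\varphi$ such that $\mathbb E\|W_p\|\le\frac12$ for all $p$.

*All modes.* Given the lengths, let $\tilde P$ be the $J$-step operator of the uncorrected chain. The space $L^2(\tilde\mu)$ is the orthogonal sum of the spaces of Hermite polynomials having degree $k_p$ in mode $p$. By second quantisation [17, Chapter 4], $\tilde P$ preserves each of these spaces and has norm at most $\prod_p\|W_p\|^{k_p}$ on it. Thus, for any event $\mathcal G$ depending only on the lengths, $\mathbb E[\mathbf 1_{\mathcal G}\tilde P]$ has norm at most $\frac12$ on functions of mean zero. We take

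$$
\mathcal G=\Bigl\{\sum_{j<J}\min(1,\tau_j)\le4J\min(1,\bar\tau)\Bigr\},
$$

which has probability at least $\frac34$ by Markov's inequality.

Run two copies of the uncorrected chain independently from a common point $Z_0\sim\tilde\mu$. Denote their endpoints by $Z_J,Z_J'$, the corresponding events by $\mathcal G,\mathcal G'$, and the expectation by $\tilde E$. Centring $g$ and expanding the square gives

$$
\tilde E\bigl[\mathbf 1_{\mathcal G\cap\mathcal G'}(g(Z_J)-g(Z_J'))^2\bigr]\ge2\bigl(\tfrac9{16}-\tfrac14\bigr)\operatorname{Var}_{\tilde\mu}g. \tag{9}
$$

*The Metropolis test.* Let $\Theta$ be $|X(Z_0)|$ plus the sum of the absolute energy changes of all $2J$ trajectories. On $\mathcal G$, condition (8) gives

$$
\sum_{j<J}\delta^q\min(1,\tau_j)\lesssim J\varphi\,V^{-1/2}\lesssim V^{-1/2}.
$$

Hence, given lengths in $\mathcal G\cap\mathcal G'$, $\Theta$ is at most $K$ times a convex combination of variables $|\Xi|$ as in (2). By convexity $\tilde E[\mathbf 1_{\mathcal G\cap\mathcal G'}e^{17\Theta}]\lesssim1$.

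Let $|g|\le1$ and put $\mathcal E(g)=\|g\|_2^2-\|P^Jg\|_2^2$. This is half the mean of $(g(Z_J)-g(Z_J'))^2$ for two copies of GHMC run independently from $Z_0\sim\mu$. Keep only the paths in $\mathcal G\cap\mathcal G'$ on which every trajectory is accepted. By (1), their density relative to the uncorrected pair is $\gtrsim e^{-\Theta}$. Splitting (9) according to whether $\Theta\le t$, we get

$$
\operatorname{Var}_{\tilde\mu}g\lesssim e^t\mathcal E(g)+e^{-17t}\qquad(t\ge0).
$$

Splitting according to whether $-X\le t$, equations (1) and (2) give

$$
\operatorname{Var}_\mu g\lesssim e^t\operatorname{Var}_{\tilde\mu}g+e^{-16t}\lesssim e^{2t}\mathcal E(g)+e^{-16t}.
$$

Choose $t$ so that the last term, including its constant, is half the left side. This gives the weak Poincaré inequality

$$
\mathcal E(g)\gtrsim(\operatorname{Var}_\mu g)^{9/8}.
$$

The variances $v_k=\operatorname{Var}_\mu P^{kJ}g$ thus obey $v_k-v_{k+1}\gtrsim v_k^{9/8}$, and so $v_k\lesssim(1+k)^{-8}$.

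Finally let $\|g\|_4=1$, and truncate $g$ at height $(1+k)^2$. The bounded part contributes $\lesssim(1+k)^2(1+k)^{-4}$ to $\|P^{kJ}g-\langle g\rangle\|_2$. The remainder has $L^2$ norm at most $(1+k)^{-2}$. Intermediate values of $j$ follow because $P$ is a contraction. ∎

## 5 Comparison of Costs

### 5.1 Arbitrary Trajectory Lengths

Define the effective trajectory length and the corresponding number of steps by

$$
\ell=\min\Bigl(\xi,\ 1+\frac{\mathbb E\tau^2}{\mathbb E\tau}\Bigr),\qquad N=V^{1/(2q)}\,\xi\,(\xi/\ell)^{1/q}.
$$

**Theorem 1.** *Consider free field theory with $1\le\xi\le L$.*

*(a) For every $\delta\le\delta_0$, every $c\in(-1,1)$ and every distribution of $n$,*

$$
\mathfrak C_{M^2}\gtrsim V^{1+1/(2q)}\,\xi\,(\xi/\ell)^{1/q}.
$$

*(b) For the tuned algorithm and every operator $\Omega$ with finite fourth moment,*

$$
\mathfrak C_\Omega\lesssim\frac{\|\Omega-\langle\Omega\rangle\|_4}{\|\Omega-\langle\Omega\rangle\|_2}\;V^{1+1/(2q)}\,\xi\,(\xi/\ell)^{1/q}.
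$$

*In particular the bound in (a) is attained up to a constant factor.*

*Proof.* (a) If $\bar n\ge N$ the claim follows from (7). Otherwise put $\epsilon=\bar n/N<1$; we must show $T_{M^2}\gtrsim1/\epsilon$. If $\epsilon>1-c$ this again follows from (7). In the remaining case, by Lemma 2(c) and (7), it suffices to prove $\mathcal D_\epsilon(f)\lesssim\epsilon$ for $f=(s_0^2-1)/\sqrt2$.

We use (4), where now $\epsilon_n=n/N$. Each term with $n>N$ is $O(1)$, so together these terms contribute $\lesssim\Pr(n>N)\le\epsilon$.

For $n\le N$ we have $\tau\le\delta_0L^{d/4+3/2}\le L^{d+1}$, so (6) applies. Take $b=2/(q+1)$, for which $qb=2-b$. Considering $\tau\le1$ and $\tau>1$ separately, we find

$$
\min(\tau,\xi)^2\bigl(\delta^q\min(1,\tau)\bigr)^{-b}\le n^{2-b}\min(1+\tau,\xi)^b .
$$

The terms with $n\le N$ therefore contribute at most a constant times

$$
m^2V^{-b/2}N^{1-b}\,\mathbb E\bigl[n\min(1+\tau,\xi)^b\bigr]\le m^2V^{-b/2}N^{1-b}\,\bar n\,\ell^{\,b}=\epsilon .
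$$

The inequality is Jensen's, for the distribution of lengths reweighted by $n/\bar n$. The equality holds because $N^{2-b}=V^{b/2}\xi^2\ell^{-b}$.

(b) Lemma 4 gives $T_\Omega\lesssim\|f\|_4/\varphi$, where $f$ is the normalised operator. Hence $\mathfrak C_\Omega\lesssim\|f\|_4V\xi/\delta$. For geometric lengths with $\varphi\lesssim1$ we have $\ell\asymp1+\bar\tau$, so (8) gives $\xi/\delta\asymp N$. ∎

**Example.** If $\ell\asymp\xi^\alpha$ with $0\le\alpha\le1$, the best achievable dynamical critical exponent is

$$
z=1+\frac{1-\alpha}q .
$$

The values $z=3/2$ and $z=1$ of [3] are the endpoints for $q=2$. No integrator of fixed order allows short trajectories to reach $z=1$.

### 5.2 L2MC

For single steps we can identify the constant. Put $k_*=|\rho_*|\sqrt{2\sigma_{q+1}/\pi}$.

**Theorem 2.** *For L2MC, as $\xi\to\infty$ with $L\ge\xi$ arbitrary,*

$$
\inf_{\delta\le\delta_0,\ |c|<1}\mathfrak C_{M^2}=\bigl(1+o(1)\bigr)\,2q(q-1)^{1/q-1}\,k_*^{1/q}\;V^{1+1/(2q)}\xi^{1+1/q}.
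$$

For leapfrog the constant is $2\,(2d^2(2d+3)/\pi)^{1/4}$. At $d=1$ this is the value $2(10/\pi)^{1/4}$ predicted in [3].

*Proof.* Here $\varphi=m\delta\to0$. Introduce the scaled friction $\gamma=(1-c)/\varphi$ and the scaled rejection rate $\lambda=k_*\sqrt V\delta^q/m$. Writing $T=T_{M^2}$, we have

$$
\mathfrak C_{M^2}=k_*^{1/q}V^{1+1/(2q)}\xi^{1+1/q}\cdot\lambda^{-1/q}\varphi T .
$$

*Reduction to bounded parameters.* Let $\epsilon=\min(1,1-c)$ and $\gamma'=\epsilon/\varphi$. Combine (7) with Lemma 2(c), using (4) and (6) for $b=0$ and $b=\frac34$. This gives

$$
\varphi T\gtrsim\max\bigl(1/\gamma',\ \gamma',\ \lambda^{3/4}\gamma'^{1/4}\bigr)\ge\max(1,\lambda^{3/5}).
$$

Since $3/5>1/q$, the quantity $\lambda^{-1/q}\varphi T$ can stay bounded only if $\lambda\asymp1$ and $\gamma'\asymp1$. In that case $\gamma=\gamma'$ and the algorithm is tuned. We shall prove that, for $\lambda\asymp\gamma\asymp1$,

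$$
\varphi T=\gamma^{-1}+\gamma+2\lambda+o(1). \tag{10}
$$

The theorem follows, because $\lambda^{-1/q}(\gamma^{-1}+\gamma+2\lambda)$ has minimum $2q(q-1)^{1/q-1}$, at $\gamma=1$ and $\lambda=1/(q-1)$. Passing to subsequences, we may assume that $\lambda$ and $\gamma$ converge.

*An approximate Poisson equation.* Now $\sqrt V\delta^q\to0$, so $d\mu/d\tilde\mu\to1$ in $L^2(\tilde\mu)$. By (1),

$$
\Delta_1=\sum_pw_p\bigl[y_p\pi_p\sin2\theta_p+(\pi_p^2-y_p^2)\sin^2\theta_p\bigr].
$$

Hence the rejection probability $R=1-\min(1,e^{-\Delta_1})$ satisfies $R/\varphi=Y_++o(1)$ in every $L^k$ with $k<\infty$, where $Y_+=\max(Y,0)$ and

$$
Y=-\frac{2\rho_*\lambda}{k_*\sqrt V}\sum_p\omega_p^{q+1}y_p\pi_p .
$$

The variance of $Y$ is $2\pi\lambda^2+o(1)$.

Put $f=s_0^2-1$ and

$$
u=\tfrac12(\gamma^{-1}+\gamma+2\lambda)\,f+s_0\pi_0+\tfrac12\gamma^{-1}(\pi_0^2-1).
$$

One step maps $(s_0,\pi_0)$ to $(s_0+\varphi\pi_0,\ \pi_0-\varphi s_0)+O(\varphi^2)$. Direct expansion gives

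$$
(Gu)\circ FU=u+\varphi(2\lambda s_0\pi_0-f)+O(\varphi^2),\qquad Gu=u-2s_0\pi_0+O(\varphi).
$$

Since $Pu=(1-R)\,(Gu)\circ FU+R\,Gu$, it follows that

$$
(1-P)u=\varphi\bigl(f+2g+o(1)\bigr)\quad\text{in }L^4(\mu),\qquad g=(Y_+-\lambda)s_0\pi_0 .
$$

Apply $(f,P^j\,\cdot\,)$ and sum over $j\ge0$. Lemma 4 justifies the summation and controls the error term, and we obtain

$$
\gamma^{-1}+\gamma+2\lambda=\varphi(T+1)+2\varphi\sum_{j\ge0}(f,P^jg)+o(1).
$$

It remains to show that the term containing $g$ tends to zero.

*Averaging the rejection rate.* Fix $t_0>0$, let $I=\lceil t_0/\delta\rceil$, and put $\bar g=I^{-1}\sum_{i<I}P^ig$. Replacing $g$ by $\bar g$ changes $\varphi\sum_j(f,P^jg)$ by $O(\varphi I)=o(1)$. By Lemma 4,

$$
\varphi\sum_j|(f,P^j\bar g)|\lesssim\varphi\sum_j\min\bigl(\|\bar g\|_2,(1+\varphi j)^{-2}\bigr)\lesssim\varphi+\|\bar g\|_2^{1/2}.
$$

By Jensen's inequality, $\|\bar g\|_2^2\le I^{-2}\sum_{i,i'<I}E[g(Z_i)g(Z_{i'})]$, where $(Z_i)$ is the stationary L2MC chain.

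A rejection occurs within $I$ steps with probability $O(\varphi I)=o(1)$. The path $(Z_i)_{i\le I}$ is therefore within total variation distance $o(1)$ of the stationary uncorrected path. As $g$ is bounded in $L^4$ for both $\mu$ and $\tilde\mu$, we may use the uncorrected path instead.

Let $i\delta\to t\le t_0$. In $i$ steps each mode rotates through $\omega_pt$, up to errors and noise that vanish uniformly in $p$. In particular the zero mode does not move in the limit. By Lyapunov's central limit theorem, $(Y(Z_0),Y(Z_i))$ converges to a centred Gaussian pair $(Y,Y')$ independent of the zero mode. Its variances are $2\pi\lambda^2$ and its correlation is $\sigma(\omega^{2q+2}\cos2\omega t)/\sigma_{q+1}$.

The limiting $Y_+$ has mean $\lambda$, so

$$
E[g(Z_0)g(Z_i)]\to\Gamma(t):=\operatorname{Cov}(Y_+,Y_+').
$$

The function $\Gamma$ is continuous, and it tends to $0$ as $t\to\infty$ by the Riemann–Lebesgue lemma. Thus $\limsup\|\bar g\|_2^2\le2t_0^{-1}\int_0^{t_0}|\Gamma|$, which is arbitrarily small for large $t_0$. This proves (10). ∎

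The lower bound also holds for the mixing time from a warm start, the kind of quantity studied in [9, 11].

**Corollary.** *Start L2MC, with any $\delta\le\delta_0$ and $|c|<1$, from $(1+\sin s_0)\,\mu$. If its law after $j_0$ steps is within total variation distance $\frac1{10}$ of $\mu$, then $j_0\gtrsim V^{1/(2q)}\xi^{1+1/q}$.*

*Proof.* Let $f$ be $\sin s_0$ normalised to unit variance. Since $\langle\sin^2s_0\rangle>\frac25$, the hypothesis gives $C_f(j)\le\frac12$ for all $j\ge j_0$. Hence $j_0\ge1$ and $T_f(1/(1+\epsilon))\le j_0+1/\epsilon$.

Take $\epsilon=B\,V^{-1/(2q)}\xi^{-1-1/q}$ with $B$ a large constant. If $\epsilon>1$ the claim follows from $j_0\ge1$. Otherwise (4) and (6) with $b=2/(q+1)$ give $\mathcal D_\epsilon(f)\le KB^{b-2}\epsilon\le\epsilon/3$. Lemma 2(a) then gives $j_0\ge1/(2\epsilon)$. ∎

### 5.3 HMC

For long trajectories the variable $X$ is of order one, and it carries memory from one Metropolis test to the next. Consider HMC with geometric lengths, in a limit

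$$
\xi\to\infty,\qquad L\ge\xi,\qquad m\bar\tau\to\varphi\in(0,\infty),\qquad2\rho_*^2\sigma_qV\delta^{2q}\to v\in(0,\infty). \tag{11}
$$

Let $\nu$ be the Gaussian distribution with mean $-v$ and variance $v$. For $x\in\mathbb R$, let $x'$ be Gaussian with mean $x/2$ and variance $3v/4$. Define

$$
\mathcal A\psi(x)=E\bigl[\min(1,e^{x-x'})\psi(x')\bigr],\qquad a=\mathcal A1,
$$

$$
\mathcal T\psi=(1-a)\psi+\varrho\,\mathcal A\psi,\qquad\varrho=\frac{1+2\varphi^2}{1+4\varphi^2}.
$$

The limiting acceptance rate is $P_{\rm acc}=\int a\,d\nu=\operatorname{erfc}\sqrt{v/8}$, in agreement with [3].

**Theorem 3.** *In the limit (11), $C_{M^2}(j)\to\int\mathcal T^j1\,d\nu$ for every $j$, and*

$$
A_{M^2}\to A_\infty=\sum_{j\ge1}\int\mathcal T^j1\,d\nu<\infty .
$$

*Moreover*

$$
A_\infty>\frac{2-P_{\rm acc}}{P_{\rm acc}}+\frac1{2P_{\rm acc}\varphi^2}\qquad\text{and}\qquad1+A_\infty\ge e^{v/4}. \tag{12}
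$$

The right side of the first inequality is the value predicted in [3, Section 6.5.2]. In the second, $e^{v/4}=P_{\rm acc}^{-2+o(1)}$ as $v\to\infty$. At fixed $\varphi$ the ratio of the true cost to the predicted one is therefore unbounded.

*Proof.* For $c=0$ the field alone is a Markov chain; call its operator $\bar P$. Let $f=s_0^2-1$. We claim that for bounded continuous $\psi$,

$$
\bigl\|\bar P[f\,\psi(X)]-f\,(\mathcal T\psi)(X)\bigr\|_2\to0. \tag{13}
$$

Launch two trajectories from the same field, with independent momenta and independent lengths $n',n''$. Mark values at their endpoints by primes. Suppose first that the field is drawn from $\tilde\mu$. Given the lengths, $X$, $X'$ and $X''$ have variance $2\sum_pw_p^2\to v$, and

$$
\operatorname{Cov}(X,X')=2\sum_pw_p^2\cos^2n'\theta_p,\qquad
\operatorname{Cov}(X',X'')=2\sum_pw_p^2\cos^2n'\theta_p\,\cos^2n''\theta_p .
$$

For any weights $|t_p|\lesssim1/V$, the geometric distribution gives

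$$
\mathbb E\Bigl|\sum_pt_pe^{2in\theta_p}\Bigr|^2\lesssim\frac1{V^2}\sum_{p,p'}\bigl(1+4\bar n(\bar n-1)\sin^2(\theta_p-\theta_{p'})\bigr)^{-1/2}.
$$

This tends to zero, because $\bar n|\sin(\theta_p-\theta_{p'})|\asymp\bar\tau|\omega_p-\omega_{p'}|$, $\bar\tau\to\infty$, and the limiting spectrum has no atoms. Applying this to $n'$ and then to $n''$ shows that the two covariances converge in probability to $v/2$ and $v/4$.

By Lyapunov's theorem, $(X,X',X'')$ converges to a Gaussian triple independent of $m\tau'$, $m\tau''$ and the zero mode. Given $X=x$, its other two entries are independent copies of $x'$. Passing from $\tilde\mu$ to $\mu$ inserts the uniformly integrable weight $e^{-X}/\mathcal Z$, which only changes the limiting law of $X$ to $\nu$.

The square of the norm in (13) is $E[\Psi'\Psi'']$, where

$$
\Psi'=\min(1,e^{X-X'})\bigl(f'\psi(X')-f\psi(X)\bigr)+f\psi(X)-f\,(\mathcal T\psi)(X)
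$$

and $\Psi''$ is defined likewise. These products are uniformly integrable, so we may pass to the limit.

In the limit $m\tau'$ is exponential with mean $\varphi$, so $E[f'\mid s_0]=f\,\mathbb E\cos^2m\tau'=\varrho f$. Hence, given $(s_0,X)$, the variables $\Psi'$ and $\Psi''$ are independent with mean zero. This proves (13).

Since $\mathcal T$ preserves bounded continuous functions, we can iterate (13) starting from $\psi=1$. This gives the limit of $C_{M^2}(j)$. The algorithm is tuned, so Lemma 4 and dominated convergence give the limit of $A_{M^2}$.

The kernel $\mathcal A$ is the accepted part of a Metropolis chain for $\nu$. Thus $\mathcal T$ is a self-adjoint contraction on $L^2(\nu)$ with a nonnegative kernel. Apply Jensen's inequality to $1/(1-t)$ and the spectral measure of the constant function:

$$
1+A_\infty\ge\frac1{1-\int\mathcal T1\,d\nu}=\frac1{(1-\varrho)P_{\rm acc}}.
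$$

Equality would require $\mathcal T1=1-(1-\varrho)a$ to be constant, but $a$ is strictly increasing. This proves the first inequality in (12).

For the second, note that $\mathcal T^j1\ge(1-a)^j$ and $a(x)\le Ee^{x-x'}=e^{x/2+3v/8}$. Hence $1+A_\infty\ge\int a^{-1}d\nu\ge e^{v/4}$. ∎

## 6 Interacting Fields

Lemmas 2 and 3 require no solution of the equations of motion, so we can apply them to

$$
S=\sum_x\Bigl[\tfrac12\phi_x(-\partial^2+m_0^2)\phi_x+\tfrac14g\phi_x^4\Bigr],\qquad\chi=\langle M^2\rangle/V .
$$

The pair $(m_0^2,g)$ may range over any compact subset of $\mathbb R\times(0,\infty)$. Constants in this section depend on that set, and so are uniform across the phase transition.

**Theorem 4.** *For L2MC with leapfrog integration, every $\delta>0$ and every $c\in(-1,1)$, the costs of measuring the magnetisation and the action satisfy*

$$
\mathfrak C_M+\mathfrak C_S\gtrsim V^{5/4}\chi^{3/4}.
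$$

Wherever $\chi\asymp\xi^{2-\eta}$, this says that $z\ge\frac34(2-\eta)$.

*Proof.* We begin with some estimates that hold in either phase.

*Static estimates.* We have $S\ge\frac12\sum\phi_x^2-KV$. Integrating over $[0,1]^V$ shows that the partition function is at least $e^{-KV}$. Hence

$$
\mu\le e^{K_1V}\mu_0, \tag{14}
$$

where $K_1$ is a constant and $\mu_0$ makes all the $\phi_x,\pi_x$ independent standard Gaussians. In particular $\langle\exp\frac14\sum\phi_x^2\rangle\le e^{KV}$. It follows that $\|\sum\phi_x^2\|_3\lesssim V$ and $\chi\lesssim V$.

Let $S_2$ be the quadratic part of $S$, and put $D=\sum_x\phi_x\,\partial S/\partial\phi_x$. Integration by parts gives

$$
\langle D\rangle=V,\qquad\operatorname{Cov}(S,D)=V,\qquad\operatorname{Var}D=4V-4\langle S_2\rangle\lesssim V .
$$

By Cauchy–Schwarz, $\operatorname{Var}S\gtrsim V$.

*Slow refreshment.* Put $\epsilon=V^{-1/4}\chi^{-3/4}$, so that $\epsilon\gtrsim1/V$. Apply Lemma 2(b) to the action, with $u=H-\langle H\rangle$. The first bound in (4) gives $\frac12\mathcal D_0(u)\le\sup_{t>0}t^2/(e^t-1)\le1$, and we have $(u,\hat Gu)\le(1-|c|)V$. Hence

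$$
T_S\gtrsim\frac1{V^{-1}+1-|c|}\gtrsim1 .
$$

This proves the theorem if $\epsilon>\min(1,1-c)$. Otherwise, by Lemma 2(c), it suffices to show $\mathcal D_\epsilon(f)\lesssim\epsilon$ for $f=M/\sqrt{V\chi}$.

*The change in magnetisation.* One step gives $\phi'=\phi+\delta\pi-\frac12\delta^2\nabla S(\phi)$. For $Y=\sum_x\partial S/\partial\phi_x$, integration by parts gives

$$
\langle Y^6\rangle=5\Bigl\langle Y^4\sum_x(m_0^2+3g\phi_x^2)\Bigr\rangle .
$$

By Hölder's inequality $\|Y\|_6^2\lesssim V$, and therefore

$$
\|f\circ U-f\|_6^2\lesssim\delta^2(1+\delta)^2/\chi. \tag{15}
$$

*The change in energy.* Direct calculation gives

$$
\Delta_1=-\tfrac14g\sum_x(\phi_x'-\phi_x)^3(\phi_x'+\phi_x)+\tfrac18\delta^2\bigl(|\nabla S(\phi')|^2-|\nabla S(\phi)|^2\bigr).
$$

Choose a set $\Lambda$ of $\gtrsim V$ sites at mutual lattice distance at least $7$. Condition on $\phi$ and on the momenta outside $\Lambda$. Then $\Delta_1$ is a constant plus a sum $\sum_{x\in\Lambda}\mathcal P_x(\pi_x)$ of independent terms. Each $\mathcal P_x$ is a polynomial of degree six with leading coefficient $g^2\delta^8/8$.

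Call $x\in\Lambda$ *good* if $|\phi_x|\ge1/B$ and all conditioned variables within distance $3$ of $x$ have modulus at most $B$. Under $\mu_0$ these events are independent, and each fails with a probability $p_B$ that tends to $0$ as $B\to\infty$. By (14), the $\mu$-probability that fewer than half of the sites of $\Lambda$ are good is at most $e^{K_1V}2^{|\Lambda|}p_B^{|\Lambda|/2}$. Fix $B$ so that this is at most $e^{-V}$.

At a good site, and for $\delta\le1$, the coefficient of $\pi_x^3$ in $\mathcal P_x$ is $\delta^3(-\frac12g\phi_x+O(\delta^2))$. Its modulus is $\gtrsim\delta^3$ when $\delta$ is below a constant $\delta_1$. For $\delta\ge\delta_1$ we use the leading coefficient instead, at every site of $\Lambda$.

In both cases $\gtrsim V$ of the polynomials have a nonconstant coefficient of modulus $\gtrsim\beta=\delta^3(1+\delta)^5$, outside an exceptional event. That event has probability at most $e^{-V}$, and is empty if $\delta\ge\delta_1$. Outside it, Appendix B and Fourier inversion bound the conditional density of $\Delta_1$ by $K/(\beta\sqrt V)$.

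Now use (4), Hölder's inequality, (15), and (5) with $b=\frac23$:

$$
\mathcal D_\epsilon(f)\lesssim\frac{\delta^2(1+\delta)^2}{\chi}\,(\beta\sqrt V)^{-2/3}\epsilon^{-1/3}+\frac{e^{-2V/3}}{\chi\epsilon}.
$$

The first term is at most $\chi^{-1}V^{-1/3}\epsilon^{-1/3}=\epsilon$. The second equals $\epsilon\sqrt{V\chi}\,e^{-2V/3}\lesssim\epsilon$. ∎

## 7 Conclusions

The exponents predicted in [3] hold for the true Markov chain. They are the endpoints of a single law covering all trajectory lengths and integrator orders, and no choice of mixing angle or length distribution improves that law.

Whether the Metropolis tests may be treated as independent depends on the regime. In optimally tuned L2MC the rejection probability oscillates many times between rejections, so only its average matters. In HMC it retains memory from one trajectory to the next, so rejections cluster and the cost rises.

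The lower bound for L2MC uses only static information about one integration step, which is why it extends to a critical interacting theory. We have not proved a matching upper bound for $\phi^4$ theory, and the true cost there may be larger.

## Appendix A. Absence of Resonances

We show that for $\tau\le L^{d+1}$ at least $V/K$ modes satisfy

$$
\omega_p\ge1,\qquad|\sin n\theta_p|\gtrsim\min(1,\tau).
$$

Fix $p_2,\dots,p_d$. Then $n\theta_p=\tau\psi(p_1/L)$, where

$$
\psi(t)=\delta^{-1}\theta\Bigl(\delta\sqrt{a+4\sin^2\pi t}\Bigr)
$$

for some $a\in[0,4d-3]$. We restrict $t$ to $[\frac14,\frac34]$, where $\omega_p\ge1$. On this interval $\psi$ is nonconstant and jointly analytic in $t$, $a$ and $\delta\in[0,\delta_0]$.

For no value of $(a,\delta)$ is $\psi$ a polynomial. If it were and $\delta=0$, then $\psi^2=a+4\sin^2\pi t$ would be a bounded nonconstant polynomial. If it were and $\delta>0$, then the identity

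$$
\cos\bigl(\delta\psi(t)\bigr)=\cos\theta\Bigl(\delta\sqrt{a+4\sin^2\pi t}\Bigr)
$$

between entire functions would hold for all real $t$. The left side takes the value $-1$. The right side does not, because $0\le\theta<\pi$ on $[0,h_0]$.

Let $k=d+2$. By compactness, $\max_t|\psi^{(k)}|$ is bounded below, and $|\psi^{(k)}|$ and $|\psi^{(k+1)}|$ are bounded above, uniformly in $(a,\delta)$. So there is a constant $\eta\in(0,1)$ such that every $(a,\delta)$ admits an interval $\mathcal I\subset[\frac14,\frac34]$ of length $\eta$ on which $\eta\le|\psi^{(k)}|\le1/\eta$. Put

$$
j=\Bigl\lfloor L\min\bigl(\eta/(2k),\ (\eta/\tau)^{1/k}\bigr)\Bigr\rfloor .
$$

For large $L$ we have $j\ge1$, because $\tau\le L^{k-1}$.

If $p_1/L$ lies in the left half of $\mathcal I$, the mean value theorem for finite differences gives, for some $t\in\mathcal I$,

$$
\sum_{i=0}^k(-1)^{k-i}\binom ki\,\tau\psi\Bigl(\frac{p_1+ij}L\Bigr)=\tau\,(j/L)^k\,\psi^{(k)}(t).
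$$

The modulus of the right side lies between $\min(1,\tau)/K$ and $1$. Since $|\sin|$ is subadditive, one of the $k+1$ modes on the left has $|\sin n\theta_p|\gtrsim\min(1,\tau)$.

There are $\gtrsim L$ choices of $p_1$, and each mode occurs for at most $k+1$ of them. Summing over $p_2,\dots,p_d$ proves the claim.

## Appendix B. Polynomials of a Gaussian Variable

Let $\mathcal P$ be a real polynomial of degree at most six. Let $\|\mathcal P\|$ be the largest modulus of its nonconstant coefficients, and let $\eta$ be a standard Gaussian variable. We show that

$$
\bigl|Ee^{it\mathcal P(\eta)}\bigr|\le\bigl(1+t^2\|\mathcal P\|^2/K\bigr)^{-1/14}. \tag{16}
$$

By scaling we may assume $\|\mathcal P\|=1$ and $\mathcal P(0)=0$, which defines a compact family. On this family the variance of $\mathcal P(\eta)$ is bounded below and its third absolute moment is bounded above. For small $|t|$ the left side of (16) is therefore at most $1-t^2/K$.

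For large $|t|$ we use the following form of van der Corput's lemma [18, Proposition 2.1]. For a real polynomial $\mathcal R$ of degree at most six and $w\in C^1[-1,1]$,

$$
\Bigl|\int_0^1e^{i\mathcal R}w\Bigr|\lesssim\|\mathcal R\|^{-1/6}\sup_{[-1,1]}(|w|+|w'|).
$$

Apply this on each interval $[j,j+1]$, with $w$ the translated Gaussian density. Since $\|\mathcal P(\cdot+j)\|\gtrsim(1+|j|)^{-6}$, summing over $j\in\mathbb Z$ bounds the left side of (16) by $K|t|^{-1/6}$.

On the remaining compact range of $t$ the left side is continuous in $(t,\mathcal P)$ and strictly less than $1$, hence bounded away from $1$. The three estimates together give (16) for sufficiently large $K$.

## References

[1] S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, Hybrid Monte Carlo, *Phys. Lett. B* 195 (1987) 216.

[2] A. M. Horowitz, A generalized guided Monte Carlo algorithm, *Phys. Lett. B* 268 (1991) 247.

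[3] A. D. Kennedy and B. Pendleton, Cost of the Generalised Hybrid Monte Carlo algorithm for free field theory, *Nucl. Phys. B* 607 (2001) 456, hep-lat/0008020.

[4] A. Beskos, N. S. Pillai, G. O. Roberts, J. M. Sanz-Serna and A. M. Stuart, Optimal tuning of the hybrid Monte Carlo algorithm, *Bernoulli* 19 (2013) 1501.

[5] S. Apers, S. Gribling and D. Szilágyi, Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps, arXiv:2209.12771.

[6] N. Bou-Rabee, Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo, arXiv:2611.32322.

[7] Y. T. Lee, R. Shen and K. Tian, Lower bounds on Metropolized sampling methods for well-conditioned distributions, arXiv:2106.05480.

[8] A. Eberle and F. Lörler, Non-reversible lifts of reversible diffusion processes and relaxation times, arXiv:2402.05041.

[9] N. Bou-Rabee, Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform, arXiv:2610.35781.

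[10] R. M. Neal, Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions, arXiv:2001.11950.

[11] S. Oberdörster, High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo, arXiv:2611.21305.

[12] F. Maire, R. Douc and J. Olsson, Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods, *Ann. Statist.* 42 (2014) 1483.

[13] C. Andrieu and S. Livingstone, Peskun–Tierney ordering for Markov chain and process Monte Carlo: beyond the reversible scenario, arXiv:1906.06197.

[14] L.-J. Huang and Y.-H. Mao, Variational formulas of asymptotic variance for general discrete-time Markov chains, arXiv:2012.13895.

[15] N. Bou-Rabee and S. Oberdörster, Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime, *Electron. J. Probab.* 29 (2024).

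[16] C. Andrieu, A. Lee, S. Power and A. Q. Wang, Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC, *Ann. Statist.* 50 (2022) 3592.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[18] E. M. Stein and S. Wainger, Oscillatory integrals related to Carleson's theorem, *Math. Res. Lett.* 8 (2001) 789.
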